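# Relative Uniform Convergence of Rank-weighted Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Known uniform convergence bounds for rank-weighted risks, or L-Risks, are typically additive and assume bounded losses. For the average loss of a linear model, a stronger guarantee is classical: a small weighted subset of any data set preserves the risk of every model up to a factor 1 ± ε. We determine how large such a subset must be when the losses are weighted by rank. A single sampling scheme, which knows neither the weights nor the loss, attains an explicit rate for all weighting functions in a broad class, with no assumptions on the data. For the loss |residual|^p with p not an even integer, we prove a lower bound that matches this rate up to logarithms and applies to arbitrary summaries of the data. For even p, the sample sizes match up to a further factor ε⁻². The upper bound extends to all symmetric norms. The main tool is a scale-free uniform bound on the tail functions of linear forms.

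## 1. Introduction

Many learning objectives weight each loss by its rank. Conditional value-at-risk (CVaR) keeps only the largest losses, while the human-aligned risk of Leqi et al. (2019) emphasizes both extremes. Khim et al. (2020) unified these objectives as L-Risks and asked how many samples determine the L-Risk of every model in a class. Lee et al. (2020) and Leqi et al. (2022) obtained n^{-1/2} rates for broad families of such risks. All of these bounds scale with the largest possible loss. They are therefore vacuous for unconstrained linear regression, and they say little about a model whose risk is small.

For the average loss, importance sampling removes both defects. Any data set in dimension d has a weighted subset of about d^{max(1,p/2)}/ε² points that preserves the mean p-th power of every residual vector up to relative error ε (Bourgain et al., 1989; Talagrand, 1990; Cohen & Peng, 2015). Lower bounds are due to Li et al. (2021) and Li (2026). The theory extends to other sums of losses (Clarkson et al., 2019; Musco et al., 2022; Jambulapati et al., 2024).

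These arguments use the fact that the objective is a sum over data points, which fails once weights depend on ranks. Braverman et al. (2019) treat rank-weighted clustering. For regression with a general symmetric norm, the best data reduction we know of loses a factor of at least √d (Song et al., 2019).

**Contributions.** Section 2 introduces a sampler that stratifies the data by a notion of depth. Section 3 contains three results.

- Theorem 1 shows that the sample preserves the whole distribution of every linear form, at every scale.
- Theorem 2 deduces a relative error bound that holds simultaneously over weights and losses.
- Theorem 3 gives the corresponding lower bound.

Section 4 computes the rates. For example, CVaR at level τ with squared loss needs about d/(τε²) points. The weights w(u) ∝ (1−u)^{1/r−1} with absolute loss need about d^{max(1,r/2)}/ε^{max(2,r)} points. Rank weighting can thus change the exponent of the dimension as well as that of the accuracy.

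## 2. Background and Problem Setup

### 2.1. L-Risk of a Linear Model

The data are arbitrary rows $a_1,\dots,a_n\in\mathbb R^d$, with $n\ge 2$ and $d\le n$. Let $P$ be the uniform measure on the rows, and put $f_\theta(a)=\langle a,\theta\rangle$. Regression residuals have this form with $a_i=(x_i,y_i)$. Throughout, $\Lambda=\log_2(2n)$.

A *loss of order* $p>0$ is a function $\ell_\theta=\chi(|f_\theta|^p)$, where $\chi$ is concave and nondecreasing with $\chi(0)=0$. The squared, Huber, Cauchy and Tukey losses all have order 2.

**Definition 1.** *Let $w\ge0$ be integrable on $[0,1]$ with positive integral, and let $g(s)=\int_{1-s}^1 w$. The L-Risk under a probability measure $Q$ is*

$$\mathcal{LR}_Q(\theta)=\int_0^\infty g\big(Q(\ell_\theta>v)\big)\,dv .$$

For $Q=P$, this is the empirical L-Risk of Khim et al. (2020), with $w(i/n)$ replaced by the average of $w$ over $((i-1)/n,i/n]$. We compare two measures by

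$$\operatorname{err}(P,Q)=\sup_{\theta\in\mathbb R^d}\frac{|\mathcal{LR}_P(\theta)-\mathcal{LR}_Q(\theta)|}{\max\{\mathcal{LR}_P(\theta),\mathcal{LR}_Q(\theta)\}},\qquad \frac00:=0 .$$

This quantity satisfies the triangle inequality. If it is at most $\varepsilon<1$, then minimizing $\mathcal{LR}_Q$ over any set of models minimizes $\mathcal{LR}_P$ over that set up to a factor $(1-\varepsilon)^{-2}$.

### 2.2. Weighting Functions

**Assumption 1.** *For some $A\ge1$, we have $s\,w(1-s)\le A\,g(s)$ for almost every $s$.*

The assumption says that no rank weighs much more than the average of the ranks above it. It holds with $A=1$ for every nondecreasing $w$, bounded or not. It also holds whenever $w$ is bounded above and away from zero. Integrating it shows that $g>0$ on $(0,1]$ and that $g(2s)\le 2^Ag(s)$.

*Table 1.* Sample size for relative error $\varepsilon$, up to logarithms, with a loss of order $p$.

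| L-Risk | $g(s)$ | Sample size |
|---|---|---|
| Mean | $s$ | $d^{\max(1,p/2)}/\varepsilon^2$ |
| Human-aligned, with $\inf w>0$ | $\asymp s$ | $d^{\max(1,p/2)}/\varepsilon^2$ |
| CVaR at level $\tau$ | $\min(s/\tau,1)$ | $d^{\max(1,p/2)}/(\tau\varepsilon^2)$ |
| Power weights, $r>0$ | $s^{1/r}$ | $d^{\max(1,pr/2)}/\varepsilon^{\max(2,r)}$ |

### 2.3. Stratification by Depth

**Definition 2.** *A block from a set of rows $U$ is a list $b_1,\dots,b_{16d}$ of independent uniform draws from $U$. The block covers $a$ if $a=\sum_i c_ib_i$ for some $c$ with $\|c\|_2\le1$. The depth of $a$ in $U$ is the probability that a block covers $a$.*

**Lemma 1.** *At least half of the rows of $U$ have depth at least $3/4$ in $U$.*

This is the exchangeability argument of Cohen et al. (2015). Leverage scores within random subsets were also used by Clarkson et al. (2019) and Musco et al. (2022).

**The sampler.** Fix a budget $N\ge\Lambda$ and let $m=\lfloor N/\Lambda\rfloor$. Let $U_1$ consist of all rows. While $U_j$ is nonempty, do the following.

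1. Estimate the depth in $U_j$ of each of its rows, using $O(\Lambda)$ blocks.
2. Let the stratum $V_j$ consist of the $\lceil |U_j|/2\rceil$ rows with the largest estimates. Set $U_{j+1}=U_j\setminus V_j$.
3. If $|V_j|\le m$, keep each row of $V_j$ with mass $1/n$. Otherwise draw $m$ rows independently and uniformly from $V_j$, and give each draw mass $|V_j|/(nm)$.

There are at most $\Lambda$ strata. The output is therefore a probability measure $Q$ on at most $N$ rows, each of mass at least $1/n$. The cost is $O(nd^2\Lambda+d^3\Lambda^2)$ arithmetic operations.

By Hoeffding's inequality, with probability $1-1/(2n)$ all estimates are accurate to within $1/8$. On that event, Lemma 1 shows that every row of $V_j$ has depth at least $1/2$ in $U_j$.

## 3. Uniform Convergence Results

Write $S_\theta(v)=P(|f_\theta|>v)$ and $\widehat S_\theta(v)=Q(|f_\theta|>v)$, and define

$$K_\theta(t)=\mathbb E_P\Big[\min\{f_\theta^2/t^2,\,1\}\;\mathbf 1\big\{|f_\theta|>t/(12\sqrt d)\big\}\Big].$$

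**Theorem 1.** *There is a universal constant $C$ such that, with probability at least $1-1/n$, for all $\theta\in\mathbb R^d$, $t>0$ and $\alpha\in(0,1]$,*

$$\frac1t\int_t^{2t}\big|S_\theta(v)\wedge\alpha-\widehat S_\theta(v)\wedge\alpha\big|\,dv\;\le\;C\Lambda^3\sqrt{\frac{\alpha\,d\,K_\theta(t)}{N}} .$$

A VC argument for uniform sampling gives a bound of this shape with $K_\theta(t)$ replaced by 1. Under our sampler, the dimension is replaced by $dK_\theta(t)$, which decays in the tail. This decay is what allows unbounded losses.

### 3.1. The Rate for a Given Weighting Function

The rate is

$$\mathcal E_n(N)=\max_{\substack{1/n\le\alpha\le\beta\le1\\ k\in\{1,\dots,d\}}}\ \min\Big\{1,\ \frac{g(\alpha)}{g(\beta)}\Big(\frac dk\Big)^{p/2}\Big\}\cdot\min\Big\{1,\ \sqrt{\frac{k\beta}{\alpha N}}\Big\}. \tag{1}$$

To interpret it, picture $\beta/\alpha$ groups of rows in general position, each with mass $\alpha$ and $k$ degrees of freedom. A model with residuals of size 1 on one group has residuals of size $\sqrt{k/d}$ on the others. The first factor is that group's share of the risk. The second is the sampling error within the group.

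**Theorem 2.** *On the event of Theorem 1, for every $w$ satisfying Assumption 1, every $p>0$ and every loss of order $p$,*

$$\operatorname{err}(P,Q)\le C_{p,A}\,\Lambda^6\,\mathcal E_n(N).$$

### 3.2. A Matching Lower Bound

**Theorem 3.** *Consider the loss $|f_\theta|^p$. There are constants $C,n_0$, depending only on $p$ and $A$, with the following property. Suppose that Assumption 1 holds, that $g(n^{-2})\le g(n^{-1})/2$, and that $n\ge n_0$, $\Lambda^{10}\le d\le n$ and $N\le n$. Put $\varepsilon=\mathcal E_n(N)$, and let*

- *$N'=N$ if $p$ is not an even integer, or if $p=2$ and the risk is CVaR at a level $\tau\in[1/n,1/4]$;*
- *$N'=\varepsilon^2N$ otherwise.*

*Then there are at least $\frac12\exp(N'/\Lambda^C)$ data sets whose uniform measures have pairwise error at least $\varepsilon/\Lambda^C$. Each has at most $n^4$ rows, taken from one common list of at most $n^4$ vectors in $\mathbb R^d$.*

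Consequently, any summary that determines all risks to within relative error $\varepsilon/(3\Lambda^C)$ needs at least $N'/\Lambda^C-1$ bits, even if the list is known in advance. A weighted subset with $O(\log n)$-bit weights, such as ours, costs $O(\log n)$ bits per point. So it needs $N'$ points, up to logarithms.

The condition on $g(n^{-2})$ only excludes weights concentrated far above the rank of the largest of $n$ losses. The hard data sets are polynomially larger than $n$, which does not affect the rates in Table 1. An exception for even $p$ is to be expected: when $w\equiv1$, Carathéodory's theorem gives an exact weighted subset with at most $d^p+1$ points.

## 4. Regression Examples

**The rates in Table 1.** Suppose that $g(\alpha)/g(\beta)\le(B\alpha/\beta)^{1/r}$ for all $\alpha\le\beta$. Let $\rho=Bd^{\max(1,pr/2)}/N$, and assume $\rho\le1$. With $y=\frac{\beta}{B\alpha}(k/d)^{pr/2}$, each term of (1) is at most

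$$\min\{1,y^{-1/r}\}\min\{1,\sqrt{y\rho}\}\le\rho^{1/\max(2,r)}. \tag{2}$$

The four rows of Table 1 correspond to $(r,B)=(1,1)$, $(1,\sup w/\inf w)$, $(1,1/\tau)$ and $(r,1)$.

For $N\le n$, the mean, CVaR and power weights attain equality in (2). To see this, take $\beta=1$ and the better of $k\in\{1,d\}$, with $y=1$ if $r\le2$ and $y=1/\rho$ otherwise. This choice has $\alpha\ge k/N\ge1/n$. The human-aligned rate agrees with that of the mean up to constants.

**Symmetric norms.** By duality and rearrangement, every symmetric norm is a supremum of L-Risks with nondecreasing weights. Law-invariant coherent risk measures have the same form (Kusuoka, 2001).

**Corollary 1.** *Let the risk be $\sup_{w\in\mathcal W}\mathcal{LR}$ with loss $|f_\theta|^p$, where $\mathcal W$ is a family of nondecreasing weights and $g=\sup_{w\in\mathcal W}g_w$ is finite. Then Theorem 2 holds with this $g$ and $A=1$.*

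For a symmetric norm on $\mathbb R^n$, the value $g(j/n)$ is the norm of a vector with $j$ ones. Suppose that $g(\beta)\ge c\sqrt{\beta/\alpha}\,g(\alpha)$ whenever $\alpha\le\beta$. Then, by (2), $d\varepsilon^{-2}\operatorname{polylog}n$ weighted rows preserve the norm of every residual vector up to $1\pm\varepsilon$.

**Robust losses.** With $w\equiv1$ and $p=2$, a single sample of size $d\varepsilon^{-2}\operatorname{polylog}n$ serves the Huber, Cauchy and Tukey losses at all scale parameters. The near-linear bound of Jambulapati et al. (2024) assumes a lower growth condition on the loss. No such condition is needed here.

## 5. Proofs

We now prove Theorems 1 and 2. The lemmas and Theorem 3 are proved in the appendices. Let

$$h_\theta=\min\{|f_\theta|,1\},\qquad k_U(\theta)=\frac{64d}{|U|}\sum_{a\in U}h_\theta(a)^2 .$$

We say that a class of functions has *entropy constant* $H$ if, for each $\delta\in(0,1]$, every subset that is $\delta$-separated in the supremum norm has at most $\exp(H/\delta^2)$ members.

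The key step is that, on deep rows, the entropy is governed by $k_U(\theta)$ in place of $d$.

**Lemma 2.** *Let $V\subseteq U$ consist of rows of depth at least $1/2$ in $U$.*

*(a) If $k_U(\theta)<1$, then $f_\theta^2\le k_U(\theta)$ on $V$.*

*(b) For $1\le k\le128d$, the class $\{h_\theta|_V:k_U(\theta)\le k\}$ has entropy constant $Ck\Lambda^2$.*

**Lemma 3.** *Let $\mathcal H$ be a class of $[0,1]$-valued functions on at most $n$ points, with entropy constant $H\ge\Lambda$. Let $\pi_m$ be the empirical measure of $m\le n$ independent draws from a distribution $\pi$. With probability at least $1-C\Lambda^2e^{-H}$, for all $h\in\mathcal H$, $u\in[0,1]$ and $\delta\in(0,1]$,*

$$\pi_m(h\ge u-\delta)\ge\tfrac12\pi(h\ge u)-\frac{C_0H}{m\delta^2}, \tag{3}$$

$$\int_{u+\delta}^\infty|\pi_m(h>v)-\pi(h>v)|\,dv\le C\Lambda\left(\sqrt{\frac{H\,\pi(h>u)}m}+\frac H{m\delta}\right). \tag{4}$$

*Here $C$ and $C_0$ are universal.*

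**Proof of Theorem 1.** Condition on strata in which all depths are at least $1/2$. Apply Lemma 3 to each sampled stratum and to each class in Lemma 2(b) with $k$ a power of two. If the constant in Lemma 2 is taken large enough, all these applications succeed with probability $1-1/(2n)$.

By rescaling $\theta$, we may assume $t=1/2$. Write $h=h_\theta$, $K=K_\theta(1/2)$ and $k_j=k_{U_j}(\theta)$. Call a sampled stratum *active* if $k_j>1/4$. Let $P'$ and $Q'$ be the restrictions of $P$ and $Q$ to the active strata.

By Lemma 2(a), the other sampled strata contribute nothing to either tail function at levels $v\ge1/2$. The strata kept in full add the same nonnegative amount to both tail functions, which cannot increase their truncated difference. It therefore suffices to bound

$$I=\int_0^1\big|P'(h>v)\wedge\alpha-Q'(h>v)\wedge\alpha\big|\,dv .$$

If $V_j$ is active, the average of $h^2$ over $U_j$ exceeds $1/(256d)$. Rows with $|f_\theta|\le1/(24\sqrt d)$ supply at most half of this average. Hence $P(V_j)\,k_j\le128\,dK$.

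Rounding $\max(k_j,1)$ up to a power of two shows that (3) and (4) hold on $V_j$ with some $H_j\le Ck_j\Lambda^2$. Thus

$$B:=\sum_{j\text{ active}}\frac{P(V_j)H_j}{m}\le\frac{C\Lambda^4dK}{N}.$$

If $B=0$, there is nothing to prove. Otherwise set $\delta=\sqrt{C_0B/\alpha}$. If $\delta>1$, then $I\le\alpha\le\sqrt{C_0B\alpha}$. So assume $\delta\le1$, and let $u$ be the least $v\ge0$ with $P'(h>v)\le4\alpha$. We split the integral into three ranges.

- Suppose $0\le v<u-\delta$. Then $u>0$, so $P'(h\ge u)\ge4\alpha$. Summing (3) over the active strata gives $Q'(h>v)\ge2\alpha-C_0B/\delta^2=\alpha$. The integrand vanishes.
- The range $|v-u|\le\delta$ contributes at most $2\delta\alpha$.
- By (4) and the Cauchy–Schwarz inequality, the range $v>u+\delta$ contributes at most $C\Lambda(\sqrt{4\alpha B}+B/\delta)$.

In all cases $I\le C\Lambda\sqrt{\alpha B}$, which is the claim. □

**Proof of Theorem 2 and Corollary 1.** Constants in this proof depend on $p$ and $A$.

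On the finitely many values taken by $|f_\theta|^p$, the function $\chi$ is a nonnegative combination of functions $\min\{\cdot,c^p\}$. The resulting losses order the rows in the same way, so their L-Risks add. The inequalities $(1-\varepsilon)\mathcal{LR}_P\le\mathcal{LR}_Q$ and $(1-\varepsilon)\mathcal{LR}_Q\le\mathcal{LR}_P$ are preserved under such combinations. After rescaling $\theta$, it therefore suffices to treat the loss $\min\{|f_\theta|,c\}^p$ with $c\in\{1,\infty\}$.

Fix $\theta$, drop it from the notation, and let $M$ be the larger of the two risks. Monotonicity gives

$$v^pg(S(v))\le M\quad\text{and}\quad v^pg(\widehat S(v))\le M\qquad(v<c). \tag{5}$$

Let $\mathcal A$ be the set of powers of two in $(1/(2n),1]$. Both tail functions take values in $\{0\}\cup[1/n,1]$. For $y,y'$ in this set,

$$|g(y)-g(y')|\le\sum_{\alpha\in\mathcal A}\frac{2Ag(\alpha)}{\alpha}\,|y\wedge\alpha-y'\wedge\alpha|\;\mathbf 1\{y\vee y'>\alpha/2\}. \tag{6}$$

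Indeed, the slope of $g$ on $[\alpha/2,\alpha]$ is at most $2Ag(\alpha)/\alpha$. The remaining interval $[0,\min\mathcal A]$ is crossed either entirely or not at all.

Split the risk integral into intervals $[t,2t]$, where $t<c$ is a power of two. By (5) and (6),

$$|\mathcal{LR}_P-\mathcal{LR}_Q|\le C\sum_{\alpha\in\mathcal A}\ \sum_{t:\ g(\alpha)t^p\le2^AM}g(\alpha)\,t^p\,\xi(\alpha,t), \tag{7}$$

where $\xi(\alpha,t)\le1$ is the left side of Theorem 1 divided by $\alpha$.

Let $\lambda$ range over the powers of two in $[1,24\sqrt d]$. Then $K(t)\le4\sum_\lambda\lambda^{-2}S(t/\lambda)$, so Theorem 1 gives

$$\xi(\alpha,t)\le C\Lambda^3\sum_\lambda\min\left\{1,\sqrt{\frac{d\,S(t/\lambda)}{\lambda^2\alpha N}}\right\}.$$

Fix $\alpha$ and $\lambda$. Terms with $S(t/\lambda)=0$ vanish. Group the remaining $t$ according to the $\beta\in\mathcal A$ with $\beta/2<S(t/\lambda)\le\beta$. Within a group, (5) and the restriction in (7) give

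$$t^p\le CM\min\{1/g(\alpha),\ \lambda^p/g(\beta)\}.$$

The sum over $t$ is geometric, so the group contributes at most

$$C\Lambda^3M\,\min\Big\{1,\frac{g(\alpha)}{g(\beta)}\lambda^p\Big\}\,\min\Big\{1,\sqrt{\frac{d\beta}{\lambda^2\alpha N}}\Big\}.$$

If $\beta\ge\alpha$, the product of the two minima is at most $C\mathcal E_n(N)$. To see this, take $k=\lceil d/\lambda^2\rceil$ in (1), and raise $\alpha$ and $\beta$ to $1/n$ if necessary. If $\beta<\alpha$, the product is at most $\min\{1,\sqrt{d/N}\}\le\mathcal E_n(N)$. There are $O(\Lambda^3)$ triples $(\alpha,\lambda,\beta)$, which proves Theorem 2.

For the corollary, take $c=\infty$. The envelope $g$ is doubling, and it satisfies (5) with $M$ the larger of the two supremum risks. Inequality (6) holds with any $g_w$ on the left and $g$ on the right. The same bound therefore holds uniformly over $\mathcal W$, and it passes to the supremum. □

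## 6. Discussion

Formula (1) describes the cost of rank weighting in relative-error uniform convergence, and one sample attains it for all admissible weights and losses.

Several questions remain. We have not optimized the logarithms, and it would be useful to know when the dependence on $n$ can be removed. For even $p$, a factor $\varepsilon^{-2}$ separates our bounds in general. The trimmed risk violates Assumption 1 and is not covered by Theorem 2, although Theorem 1 still controls the underlying tail functions. The logistic loss admits no such result without conditions on the data, even for $w\equiv1$ (Munteanu et al., 2018). Finally, our sampler reads all the responses, and a label-efficient version would be valuable.

## A. Organization

Appendix B proves the three lemmas, and Appendix C proves the lower bound. Appendix D lists the standard facts that we use.

## B. Main Proofs

**Proof of Lemma 1.** Draw $b_0,\dots,b_{16d}$ independently from $U$. Let $\Pi$ be the orthogonal projection onto the column space of the matrix with these rows. Its trace is at most $d$. By exchangeability and Markov's inequality, $\mathbb P(\Pi_{00}>1/2)\le1/8$.

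We also have

$$(1-\Pi_{00})b_0=\sum_{i\ge1}\Pi_{0i}b_i,\qquad\sum_{i\ge1}\Pi_{0i}^2=\Pi_{00}(1-\Pi_{00}).$$

So $b_1,\dots,b_{16d}$ cover $b_0$ whenever $\Pi_{00}\le1/2$. The average depth is therefore at least $7/8$, and Markov's inequality gives the claim. □

**Proof of Lemma 2.** Call a block *light* for $\theta$ if $\sum_ih_\theta(b_i)^2\le k_U(\theta)$. By Markov's inequality, a block is light with probability at least $3/4$. Hence, for each $a\in V$, a block is light and covers $a$ with probability at least $1/4$.

For (a), take such a block. Since $k_U(\theta)<1$, none of its values is clipped. The Cauchy–Schwarz inequality gives $f_\theta(a)^2\le\sum_if_\theta(b_i)^2\le k_U(\theta)$.

For (b), fix a finite set of parameters in the class whose functions are $\delta$-separated. Draw $\lceil4\ln(2n)\rceil$ independent blocks. For each $\theta$, with probability at least $1/2$ every row of $V$ is covered by a block that is light for $\theta$. So some fixed list of blocks has this property for at least half of our parameters. We show that these parameters have distinct short codes.

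Let $\epsilon=\delta/4$. The code of $\theta$ first records which blocks are light. For each block, fix coefficient vectors $c(a)$ of norm at most 1 for the rows $a\in V$ that it covers. Then $f_\theta(a)=\langle c(a),z\rangle$, where $z_i=f_\theta(b_i)$.

For a light block, write $z=z'+z''$, where $z'$ holds the entries of absolute value greater than 1. Then $z'$ has at most $k$ nonzero entries, and $\|z''\|_2^2\le k$. For each light block, the code records three items.

1. The support of $z'$. There are at most $(16d+1)^k$ choices.
2. The bits $\mathbf 1\{\langle c(a),z'\rangle>v\}$, for all covered $a$ and all $v\in\epsilon\mathbb Z$ with $|v|\le\sqrt k+2$. Given the support, Fact 3 allows at most $(Cn\sqrt k/\epsilon)^k$ patterns.
3. A vector $y$ with $|\langle c(a),z''-y\rangle|\le\epsilon$ for all covered $a$.

We find $y$ by a mistake-bound argument, as in Zhang (2002). Start from $y=0$. While some $a$ violates the requirement, add $\pm\epsilon c(a)$ to $y$, with the sign of the violation. Each step decreases $\|z''-y\|_2^2$ by at least $\epsilon^2$. Thus $y$ has at most $(2n+1)^{k/\epsilon^2}$ possible values.

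Since $d\le n$, there are at most $\exp(Ck\Lambda^2/\delta^2)$ codes in total.

Suppose two parameters share a code, and let $a\in V$. Choose a light block that covers $a$. The two values of $\langle c(a),z''\rangle$ differ by at most $2\epsilon$. The two values of $\langle c(a),z'\rangle$ either differ by at most $\epsilon$, or both have absolute value at least $\sqrt k+1$. In the latter case both clipped functions equal 1 at $a$. So the clipped functions differ by at most $3\epsilon<\delta$ on $V$, and the parameters coincide. □

**Proof of Lemma 3.** We localize using supremum-norm covers, in the spirit of Srebro et al. (2010). We may assume $H\le m\delta$, since otherwise both claims are trivial. In particular $\delta\ge1/m$.

For each dyadic $\epsilon\in[1/(4m),1]$, fix an $\epsilon$-net of $\mathcal H$. Its members have at most $(n+1)e^{H/\epsilon^2}$ superlevel sets in total. By Fact 1, outside an event of probability $2e^{-H}$, each such set $E$ satisfies

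$$\tfrac12\pi(E)-\frac{CH}{m\epsilon^2}\le\pi_m(E)\le2\pi(E)+\frac{CH}{m\epsilon^2}.$$

Take $\epsilon\in(\delta/4,\delta/2]$. One of these sets lies between $\{h\ge u\}$ and $\{h\ge u-\delta\}$, which gives (3). Another lies between $\{h>u+\delta\}$ and $\{h>u\}$, which gives

$$\pi_m(h>u+\delta)\le2\pi(h>u)+\frac{CH}{m\delta^2}. \tag{8}$$

Let $\Psi$ consist of the functions $\phi\circ h$, where $h\in\mathcal H$ and $\phi$ is 1-Lipschitz with $\phi(0)=0$. By Fact 4, $\Psi$ has entropy constant $CH$. For dyadic $s\in[H/m,4m]$, let

$$\Psi_s=\{\psi\in\Psi:\pi(\psi\ne0)\le s\},\qquad\epsilon_s=\sqrt{H/(ms)}.$$

Choose nets *inside* $\Psi_s$ at scales $1,\frac12,\frac14,\dots$. Begin with $\{0\}$, and stop at the first scale that is at most $\epsilon_s$. There are $O(\Lambda)$ scales.

Consider a link between successive approximations of some $\psi\in\Psi_s$, at scale $\epsilon$. It is bounded by $3\epsilon$ and has second moment at most $18\epsilon^2s$. There are at most $\exp(CH/\epsilon^2)$ such links. By Fact 1, outside an event of probability $2e^{-H}$, each has deviation at most

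$$C\Big(\sqrt{sH/m}+\frac H{m\epsilon}\Big)\le C\sqrt{sH/m}.$$

The last net has at most $e^{Cms}$ members, and $ms\ge H$. So, with the same failure probability, each of its members $\psi'$ satisfies $\pi_m(\psi'\ne0)\le Cs$. A union bound over $s$ and over the scales gives the stated probability.

The left side of (4) equals $(\pi_m-\pi)\psi$ for some $\psi=\phi\circ h\in\Psi$ with $\phi=0$ on $[0,u+\delta]$. Let $s$ be $\pi(h>u)+H/(m\delta^2)$, rounded up to a power of two. Then $s\in[H/m,4m]$ and $\psi\in\Psi_s$.

The links of $\psi$ contribute at most $C\Lambda\sqrt{sH/m}$. The remainder $\psi-\psi'$ is bounded by $\epsilon_s$. By (8), its support has measure at most $Cs$ under both $\pi$ and $\pi_m$. It therefore contributes at most $Cs\epsilon_s=C\sqrt{sH/m}$. Substituting the value of $s$ proves (4). □

## C. Proof of the Lower Bound

Placing Boolean cubes in nearly orthogonal subspaces, and decoding them by Fourier analysis, comes from Li et al. (2021) and Li (2026). The new issue is that ranks make the risk nonlinear in the data. We handle this with auxiliary rows that shift the ranks by a controlled amount.

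Write $X\preceq Y$ if $X\le\Lambda^CY$ for some $C=C(p,A)$. The CVaR case with $p=2$ is deferred to Step 6.

**Step 1: parameters.** Take a maximizer in (1). Round $\alpha$ and $\beta$ up to powers of two, and cap $\alpha$ at $1/2$. This changes the value by at most a constant factor. Let

$$x=\beta/\alpha,\qquad F=\frac{g(\alpha)}{g(\beta)}(d/k)^{p/2}.$$

Let $C_1$ be a constant to be chosen in Step 5. If $F<\Lambda^{C_1}/\sqrt x$, then $\varepsilon\preceq\min\{1,\sqrt{d/N}\}$, and we replace $(\alpha,\beta,k)$ by $(\frac12,\frac12,d)$. In either case,

$$\varepsilon\preceq\min\{1,F\}\min\{1,\sqrt{kx/N}\},\qquad\text{and either } x=1\text{ or }F\sqrt x\ge\Lambda^{C_1}. \tag{9}$$

If $p$ is an even integer, let $l=1$. Otherwise let $l\ge1$ be the least power of two with $kxl\ge N$. Put

$$\kappa=\log_2l\le\Lambda,\qquad k_0=\lceil k/\Lambda^{10}\rceil,\qquad M=k_0xl.$$

Then $N'\preceq M$ and $\varepsilon\preceq\min\{1,F\}/\sqrt l$.

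Since $g(n^{-2})\le g(\alpha)/2$, some power of two $\alpha'\in(n^{-2},\alpha]$ satisfies

$$\mu:=\frac{g(\alpha')-g(\alpha'/2)}{\alpha'/2}\ge\frac{g(\alpha)}{2\Lambda\alpha'}.$$

Set $\gamma=\Lambda^{-2}$ and $\eta=\Lambda^{-3p-3}$. Let $\omega$ be the largest power of two not exceeding $\eta\alpha'/(k_0l)$. Our data sets will have $1/\omega$ rows. Since $k_0l\le2n$, this is at most $n^4$ for large $n$.

**Step 2: the data sets.** Reserve $k_0$ orthogonal components of $\mathbb R^d$, each of dimension

$$D=\lfloor d/(2k_0)\rfloor\ge c\max\{d/k,\Lambda^{10}\}.$$

In each component choose $x$ orthonormal frames $(e_{G,0},\dots,e_{G,\kappa})$, for $G=1,\dots,x$. By Fact 5, we can arrange that inner products between different frames are at most $C\sqrt{\Lambda/D}$ in absolute value.

The *group* $G$ consists of the vectors $e_{G,0}+\sum_{j\in Y}e_{G,j}$, where $Y\subseteq\{1,\dots,\kappa\}$. Over all components, this gives $M$ vectors.

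For $\sigma\in\{0,1\}^M$, the data set $P_\sigma$ gives the $i$-th vector mass $\omega\sigma_i$. It also contains the following rows:

- a *floor* vector of mass $\beta/4$;
- *top* vectors of masses $\omega,2\omega,4\omega,\dots,\alpha'/2$;
- the zero vector, with the remaining mass.

The floor and top vectors are $O(\Lambda)$ fresh coordinate vectors. The groups have total mass at most $\eta\beta$, so the remaining mass is nonnegative.

**Step 3: test models.** A test selects some of the components. In each selected component it chooses a group $G$, a set $T\subseteq\{1,\dots,\kappa\}$ and an integer $j_0\in[0,\kappa]$. On that component,

$$\theta=(\zeta-j_0)e_{G,0}+\sum_{j\in T}e_{G,j},$$

and $\theta=0$ on unselected components. The offset $\zeta$ is common to all components. It comes from a fixed set of $O(1)$ numbers with $c\gamma\le|\zeta|\le1$, specified in Step 5.

On a chosen group, $f_\theta=z+\zeta$, where $z=|Y\cap T|-j_0$ is an integer in $[-\kappa,\kappa]$. On all other groups,

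$$|f_\theta|\le s_0:=C\Lambda^{5/2}/\sqrt D.$$

If $x=1$, we take $s_0=0$ instead. Note that $s_0\preceq\sqrt{k/d}$. Also $s_0=o(\gamma)$, so $s_0<|\zeta|$ for large $n$.

The test gives the floor vector the value $s_0$. It gives the value $\kappa+1$ to top vectors of total mass $b$, and 0 to the other top vectors. Here $b$ may be any element of $\omega\mathbb Z\cap[\alpha'/2,\alpha')$.

There are at most $\exp(Ck_0\Lambda)$ tests. For each of them,

$$\mathcal{LR}_{P_\sigma}(\theta)=\mathrm{Low}_\sigma+\int_{s_0}^{\kappa+1}g\big(b+S_\sigma(v)\big)\,d(v^p). \tag{10}$$

Here $\mathrm{Low}_\sigma$ is the contribution of levels below $s_0$, and $S_\sigma(v)\le\eta\alpha'$ is the mass of rows in chosen groups with $|f_\theta|>v$. Since $g$ is doubling,

$$\mathcal{LR}_{P_\sigma}(\theta)\preceq g(\beta)(k/d)^{p/2}+g(\alpha)\preceq\frac{g(\alpha)}{\min\{1,F\}}. \tag{11}$$

**Step 4: the low levels concentrate.** At levels below $s_0$, the argument of $g$ lies in $[\beta/4,2\beta]$. So changing one bit of $\sigma$ changes $\mathrm{Low}_\sigma$ by at most $Cs_0^p\omega g(\beta)/\beta$. By Fact 2 and a union bound, at least half of all strings satisfy, for every test,

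$$|\mathrm{Low}_\sigma-\mathbb E\,\mathrm{Low}|\le Cs_0^p\,\frac{\omega g(\beta)}\beta\sqrt{Mk_0\Lambda}\preceq\frac{g(\alpha)}{F\sqrt{xl}}. \tag{12}$$

When $x=1$, the left side is zero.

A Hamming ball of radius $M/4$ contains at most $2^Me^{-M/8}$ strings. We can therefore choose greedily at least $\frac12e^{M/8}$ strings that satisfy (12) and have pairwise distance at least $M/4$. Let $\sigma$ and $\sigma'$ be any two of them.

**Step 5: the high levels separate.** In component $i$, let $\Delta_i$ be the largest absolute value of a sum of $\sigma-\sigma'$ over a set $\{Y:|Y\cap T|=j_0\}$ within one group. Let $\Delta=\sum_i\Delta_i$.

Suppose that the strings differ in $u$ positions of a group. By Parseval's identity, some $T$ satisfies

$$\Big|\sum_Y(\sigma-\sigma')(Y)\,(-1)^{|Y\cap T|}\Big|\ge\sqrt u\ge u/\sqrt l .$$

Apply this to the group with the most differences in each component. We obtain

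$$\Delta\ge\frac{k_0\sqrt l}{4(\kappa+1)}.$$

Now use the maximizing $(G,T,j_0)$ in each component. Select the components whose sums have a common sign, choosing the sign that carries at least half of $\Delta$. Let $\nu(z)$ be the sum of $\sigma-\sigma'$ over vectors in chosen groups with integer value $z$. Then

$$|\nu(0)|\ge\Delta/2,\qquad|\nu(z)|\le\Delta\quad\text{for all }z.$$

Let $\bar g(s)$ be the average of $g(b+s)$ over the allowed values of $b$. For $0\le s\le\eta\alpha'$, telescoping and Assumption 1 give

$$\bar g(s+\omega)-\bar g(s)=\frac{2\omega}{\alpha'}\big(g(\alpha'+s)-g(\alpha'/2+s)\big)=\mu\omega\,(1+O(\eta\Lambda)).$$

So averaging over $b$ linearizes the risk. For the offsets used below, every $|z+\zeta|$ exceeds $s_0$. The averaged difference between the two integrals in (10) is therefore

$$\mu\omega\Big[\sum_z\nu(z)\big(|z+\zeta|^p-s_0^p\big)+O(\eta\Lambda^{p+2}\Delta)\Big]. \tag{13}$$

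The error term is $O(\gamma^p\Delta/\Lambda)$.

If $p$ is even, then $\kappa=0$ and only $z=0$ occurs. With $\zeta=1$, the bracket has absolute value at least $c\Delta$.

Otherwise let $q=\lceil p\rceil+1$. The function $|u|^p$ is homogeneous and is not a polynomial, so its $q$-th unit difference does not vanish identically. By continuity, there is a non-integer $u_0$, depending only on $p$, with

$$\sum_{j=0}^q(-1)^j\binom qj|u_0+j|^p\ne0 .$$

Use the offsets $\zeta_j=\gamma(u_0+j)$, and take the same alternating combination of (13). The terms in $s_0^p$ cancel. The term $z=0$ contributes at least $c\gamma^p\Delta$ in absolute value. The $q$-th derivative of $|u|^p$ is bounded on $|u|\ge1/2$, so the terms $z\ne0$ contribute $O(\kappa\gamma^q\Delta)=O(\gamma^p\Delta/\Lambda)$.

In both cases, there is a test for which the two integrals in (10) differ by at least

$$c\mu\omega\gamma^p\Delta\succeq g(\alpha)/\sqrt l .$$

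The logarithmic exponents here and in (12) do not depend on $C_1$. By (9), we may choose $C_1$ so large that the low levels cancel at most half of this difference. Dividing by (11) gives

$$\operatorname{err}(P_\sigma,P_{\sigma'})\succeq\min\{1,F\}/\sqrt l\succeq\varepsilon .$$

**Step 6: CVaR with squared loss.** Take $\beta=1$ and $k=d$, and let $\alpha=\alpha'$ be $\tau$ rounded up to a power of two. Choose $l$ as for non-even $p$. Then $N\preceq M$, and (2) gives $\varepsilon\preceq l^{-1/2}$.

Use the same data sets. Modify the tests so that the floor vector has value $1/4$ and all top vectors have value 0. The floor has mass at least $\tau$, and the chosen groups have mass at most $\tau$. Hence the risk is exactly

$$\frac1{16}+\frac\omega\tau\sum_{i\text{ in chosen groups}}\sigma_i\,\psi(z_i+\zeta),\qquad\psi(u)=\Big(u^2-\frac1{16}\Big)_+ .$$

Take the second difference over $\zeta\in\{\frac14-\gamma,\frac14,\frac14+\gamma\}$. Applied to $\psi(z+\zeta)$, it is at least $\gamma/2$ at $z=0$ and equals $2\gamma^2$ at every other integer.

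For two strings at distance at least $M/4$, the bounds on $\nu$ then give a test whose risks differ by at least $c\omega\gamma\Delta/\tau\succeq l^{-1/2}$. All these risks are $O(\Lambda^2)$. This completes the proof of Theorem 3. □

## D. Standard Facts

**Fact 1 (Bernstein).** If $|\psi|\le b$ and $\pi\psi^2\le v$, then with probability at least $1-2e^{-y}$ we have $|(\pi_m-\pi)\psi|\le\sqrt{2vy/m}+2by/m$.

**Fact 2 (McDiarmid).** Suppose that a function of $M$ independent bits changes by at most $b$ when one bit changes. Then it deviates from its mean by more than $b\sqrt{My/2}$ with probability at most $2e^{-y}$.

**Fact 3 (Sauer, Dudley).** The indicators of $L$ open halfspaces in $\mathbb R^k$ take at most $(L+1)^k$ joint values.

**Fact 4.** The 1-Lipschitz functions on $[0,1]$ that vanish at 0 have a supremum-norm $\epsilon$-cover of size $e^{C/\epsilon}$.

**Fact 5.** Independent uniform unit vectors $e,e'\in\mathbb R^D$ satisfy $\mathbb P(|\langle e,e'\rangle|>t)\le2e^{-Dt^2/2}$.
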